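# Kolmogorov-Arnold Nuisance Functions with Many Inputs: a Sharp Threshold for Root-$n$ Estimation in the Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sieve theory for Kolmogorov-Arnold Networks supports semiparametric inference by estimating nuisance functions at the rate $o_P(n^{-1/4})$. We determine how many inputs each unit of such a function may have before root-$n$ estimation fails. Consider a partially linear model whose two nuisance functions are sums of $s$ units $\Phi(\sum_j\phi_j(x_j))$, where $2\le s=O(\log n)$. Each unit has $k$ inputs out of polynomially many, and all edge functions have $r\ge2$ bounded derivatives. The errors are sub-Gaussian, the data are geometrically $\beta$-mixing, and the distribution of the controls is arbitrary and unknown. Up to logarithms, the minimax rate for the linear coefficient is
$$n^{-1/2}+\big(k^{1+1/(2r)}/n\big)^{4r/(4r+1)},$$
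whenever this is polynomially small. The threshold for root-$n$ estimation is therefore $k=n^{(4r-1)/(8r+4)+o(1)}$. This lies strictly beyond the point at which the $o_P(n^{-1/4})$ nuisance rate becomes unattainable. We also find the threshold when the range of the inner sums is restricted and there are at least $k^2$ controls. The optimal estimator uses exhaustive search and knows the class parameters.

Keywords: Double/debiased machine learning, Kolmogorov-Arnold networks, minimax lower bounds, partially linear regression, sieve estimation.
JEL classification: C14, C32, C45.

## 1 Introduction

Abdurahman (2026) proposes sieve Kolmogorov-Arnold Networks (KANs) for functions of the form
$$f(x)=\sum_{i=1}^{s}\Phi_i\Big(\sum_{j\in\mathcal J_i}\phi_{ij}(x_j)\Big),\tag{1}$$
with $s=O(\log n)$ and a covariate dimension $d$ that grows polynomially in $n$. That paper states an $o_P(n^{-1/4})$ convergence rate and uses it for root-$n$ inference in the partially linear model, both directly and through Double/Debiased Machine Learning (DML). The number of inputs per unit, $k=\max_i|\mathcal J_i|$, is restricted only by $k\ll d$. We ask how large $k$ can be.

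Suppose the edge functions have $r\ge2$ bounded derivatives. The $o_P(n^{-1/4})$ rate cannot hold uniformly once $k\ge n^{(2r-1)/(4r+2)}$, so arguments based on it stop there. We show that root-$n$ estimation continues up to $k\approx n^{(4r-1)/(8r+4)}$, with the same normal limit as DML, under sub-Gaussian errors and geometric mixing. With two or more units, no estimator can go further.

The obstruction comes from composition. Two units can multiply two additive functions, and such a product can hide in the noise as a rank-one matrix does. This happens even when the relevant inputs and the outer functions are known and the controls are independent and uniform. Additive nuisance functions with known inputs, by contrast, allow $k$ up to the square of our threshold.

Our upper bound approximates (1) by a tree of linear spaces. The tree adds many dimensions at levels where it has few branches, and few dimensions where it has many. It gives an estimate of the sum of squared errors that is accurate enough even when the regression function is poorly estimated.

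### 1.1 Related Literature

For a fixed number of inputs, functions such as (1) can be estimated at the univariate rate, up to logarithms (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020; Liu et al., 2025). Raskutti et al. (2012) give the rate for sparse additive models with a growing number of components.

The DML remainder of Chernozhukov et al. (2018) is a product of two nuisance errors. Gu et al. (2026) obtain a remainder equal to the approximation error plus the squared stochastic error of one black-box learner. Gu (2026) and Hu and Simchi-Levi (2026) develop this structure-agnostic theory further. On the class (1), the first two of these remainders are at least the squared minimax nuisance rate, and ours is polynomially smaller near the threshold.

The $n^{-1/4}$ condition is known to be unnecessary for Hölder classes and fixed series (Donald and Newey, 1994; Robins et al., 2009) and in approximately sparse linear models (Bradic et al., 2019). The closest results on the role of $k$ concern signal detection in sparse additive models. There the squared detection radius is $kn^{-4r/(4r+1)}$, up to logarithms, when $d\ge k^2$ (Ingster and Lepski, 2003; Kotekal and Gao, 2023). This term appears in our general rate, and we obtain it with their prior. To our knowledge, the interaction term, which is superlinear in $k$ for unrestricted inner sums, and the matching estimator are new.

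Several devices are borrowed. Our binary experiment follows Robins et al. (2009), and the second-moment calculation is the usual one for rank-one signals (e.g., Perry et al., 2018). Deleting the diagonal of a projection is the jackknife device of Angrist et al. (1999). Approximation by finite families of subspaces is studied by Temlyakov (1998), and our tree is a form of chaining.

Section 2 sets out the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Kolmogorov-Arnold Nuisance Functions

Fix an integer $r\ge2$ and a constant $B$ that exceeds a threshold depending only on $r$. Constants $c,C>0$ depend only on $(r,B)$, and $n$ is sufficiently large. Let $\|\phi\|_r$ be the largest supremum norm among $\phi$ and its first $r$ weak derivatives.

**Definition 1 (Sparse Compositional Class):** Let $1\le R\le k$. An *index* is a function $u(x)=\sum_{j\in\mathcal J}\phi_j(x_j)$ on $[0,1]^d$ with
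$$|\mathcal J|\le k,\qquad\|\phi_j\|_r\le B,\qquad\|u\|_\infty\le BR.$$
The class $\mathcal F(s,k,R)$ consists of the sums $\sum_{i=1}^s\Phi_i(u_i)$, where each $u_i$ is an index and $\|\Phi_i\|_r\le B$ on $\mathbb R$.

The parameter $R$ covers two readings of (1). Assumption K.4 of Abdurahman (2026) places the outer functions on a fixed interval, which corresponds to $R=1$. The simulations there apply outer functions to unnormalized sums, which corresponds to $R=k$. For $R=k$ the range constraint is vacuous.

We observe $Z_t=(Y_t,D_t,W_t)$ for $t=1,\dots,n$, with $W_t\in[0,1]^d$ and
$$Y_t=D_t\alpha_0+g_0(W_t)+U_t,\qquad E[U_t\mid D_t,W_t]=0,$$
$$D_t=m_0(W_t)+V_t,\qquad E[V_t\mid W_t]=0.\tag{2}$$

### 2.1 Linearized Sieve Estimator

Split $\{1,\dots,n\}$ into its residue classes modulo $q=\lceil2B\log n\rceil$. For each class $T$, Section A.3 uses the controls alone to construct a finite set of labels $\theta$. Each label carries a center $c_\theta\in\mathbb R^T$ and an orthogonal projection $P_\theta$ on $\mathbb R^T$. The range of $P_\theta$ approximates the first-order perturbations of a network. Writing $|\cdot|$ for the Euclidean norm, define
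$$Q_T(y)=\min_\theta\Big\{|(I-P_\theta)(y-c_\theta)|^2+\sum_{t\in T}(P_\theta)_{tt}(y_t-c_{\theta,t})^2\Big\}.\tag{3}$$
With $Q=\sum_TQ_T$, the estimator is
$$\hat\alpha_n=\frac{Q(Y+D)-Q(Y-D)}{4Q(D)},\tag{4}$$
and is set to zero if $Q(D)=0$.

### 2.2 Key Parameters and Model Assumptions

**P.1:** The process $\{Z_t\}$ is strictly stationary and $\beta$-mixing with $\beta(j)\le Be^{-j/B}$.

**P.2:** Model (2) holds with $|\alpha_0|\le B$, $EV_t^2\ge1/B$ and $E[\exp\{(U_t^2+V_t^2)/B^2\}\mid W_t]\le2$.

**P.3:** $g_0,m_0\in\mathcal F(s,k,R)$, where $k\le d\le n^B$.

Let $\mathcal P$ be the set of laws satisfying **P.1-P.3**. The controls may include lags and need not have a density. The errors may be heteroskedastic and serially correlated.

Our rate is $\epsilon_n=\epsilon_n^{\rm add}+\epsilon_n^{\rm int}$, the sum of an additive term and an interaction term:
$$\epsilon_n^{\rm add}=kn^{-\frac{4r}{4r+1}},\qquad
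\epsilon_n^{\rm int}=\min\bigg\{\Big(\frac{k^{1+1/(2r)}}n\Big)^{\frac{4r}{4r+1}},\ \Big(\frac{R^{2-1/r}k^{1/r}}n\Big)^{\frac23}\bigg\}.$$
The proofs use the effective dimension of an index at resolution $\eta$,
$$N(\eta)=\min\big\{k^{1+1/(2r)}\eta^{-1/r},\ R^{2-1/r}k^{1/r}\eta^{-2}\big\}.$$
Direct substitution shows that, for $\delta>0$,
$$n\delta^2-N(\sqrt\delta)\ \text{ has the same sign as }\ \delta^2-\epsilon_n^{\rm int}.\tag{5}$$

## 3 Theoretical Results

### 3.1 Convergence Rates

**Theorem 1 (Lower Bound):** Let $s\ge2$. Then
$$\inf_{\hat\alpha}\sup_{P\in\mathcal P}P\Big(|\hat\alpha-\alpha_0|\ge c\min\{n^{-1/2}+\epsilon,\ (\log n)^{-2}\}\Big)\ge c$$
holds in each of the following cases:

(i) $\epsilon=\epsilon_n^{\rm int}$, for every $d\ge k$;

(ii) $\epsilon=\epsilon_n$, provided $d\ge k^2$ and $k\le Rn^{2r/(4r+1)}$.

Both bounds hold for i.i.d. data and a suitable known distribution of the controls. If $R=k\le\sqrt n$, part (i) holds for the uniform distribution on $[0,1]^d$.

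The proof of (i) uses a confounder $v_1v_2$, where $v_1$ and $v_2$ are random indices of size $\sqrt\delta$. Each has about $N(\sqrt\delta)$ free signs, and the product cannot be detected when $n\delta^2\ll N(\sqrt\delta)$. It nevertheless shifts the covariance of $Y$ and $D$ by about $\delta^2$.

**Theorem 2 (Upper Bound):** Suppose $\bar\epsilon_n=s^3(\log n)^3(\epsilon_n+n^{-14/27})\to0$. Then, uniformly over $\mathcal P$, the estimator (4) satisfies
$$\hat\alpha_n-\alpha_0=\frac{\sum_tV_tU_t}{\sum_tV_t^2}+O_P(\bar\epsilon_n)=O_P(n^{-1/2}+\bar\epsilon_n).$$

The leading term is the error of an oracle who knows both nuisance functions. The key to the proof is the inequality $N(\eta)N(\delta/\eta)\le N(\sqrt\delta)^2$. It says that no level of the tree costs more than the product used in Theorem 1.

Suppose $2\le s=O(\log n)$ and $\epsilon_n$ is polynomially small. Under the conditions of Theorem 1(ii), the minimax rate is then $n^{-1/2}+\epsilon_n$ up to logarithms. If $R=k$, then $\epsilon_n\asymp\epsilon_n^{\rm int}=(k^{1+1/(2r)}/n)^{4r/(4r+1)}$, and part (i) gives the same conclusion for every $d\ge k$.

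### 3.2 Double/Debiased Machine Learning

**Corollary 1 (Root-$n$ Threshold):** Let $2\le s=O(\log n)$, $k\asymp n^{\zeta_k}$, $R\asymp n^{\zeta_R}$, and
$$\zeta^*=\min\Big\{\frac{4r-1}{8r+2},\ \max\Big\{\frac{4r-1}{8r+4},\ \frac r4-(2r-1)\zeta_R\Big\}\Big\}.$$

(i) If $\zeta_k<\zeta^*$, then along any sequence of laws in $\mathcal P$ with $\Sigma_n=n^{-1}\mathrm{Var}(\sum_tV_tU_t)\ge1/B$,
$$\sigma_n^{-1}\sqrt n(\hat\alpha_n-\alpha_0)\rightsquigarrow\mathcal N(0,1),\qquad\sigma_n^2=\Sigma_n/(EV_t^2)^2.$$

(ii) If $\zeta_k>\zeta^*$ and $d\ge k^2$, no estimator is root-$n$ consistent uniformly over $\mathcal P$. If $\zeta_R\ge1/8$, then $\zeta^*=(4r-1)/(8r+4)$ and $d\ge k$ suffices.

For i.i.d. data, $\sigma_n^2$ is the DML variance in Corollary 3 of Abdurahman (2026). The next result shows where the $n^{-1/4}$ argument for that limit ends. It is the standard additive bound (cf. Raskutti et al., 2012), checked inside our class.

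**Proposition 1 (Nuisance Rate):** For all $s\ge1$ and $R\ge1$,
$$\inf_{\hat g}\sup_{P\in\mathcal P}P\Big(\|\hat g-g_0\|_{L_2(P)}^2\ge c\min\{k,n^{r/(2r+1)}\}\,n^{-2r/(2r+1)}\Big)\ge c,$$
and likewise for $m_0$. In particular, a uniform $o_P(n^{-1/4})$ rate is impossible when $k\ge n^{(2r-1)/(4r+2)}$.

Table 1: Exponents of the Number of Inputs per Unit

| Statement | $\zeta_k$ | $r=2$ | $r=4$ |
|---|---|---|---|
| Nuisance rate $o_P(n^{-1/4})$ is impossible from | $\frac{2r-1}{4r+2}$ | 0.300 | 0.389 |
| Root-$n$ threshold, $R=k$ | $\frac{4r-1}{8r+4}$ | 0.350 | 0.417 |
| Root-$n$ threshold, $R=1$, $d\ge k^2$ | $\frac{4r-1}{8r+2}$ | 0.389 | 0.441 |
| Additive model, $d=k$, i.i.d.: root-$n$ is possible below (Section A.4) | $\frac{4r-1}{4r+2}$ | 0.700 | 0.833 |

## 4 Conclusion

Root-$n$ estimation with sparse Kolmogorov-Arnold nuisance functions extends strictly beyond the $n^{-1/4}$ condition, and Corollary 1 gives the exponent at which it ends.

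Three questions remain. We do not settle the logarithmic factors or the boundary case $\zeta_k=\zeta^*$. Our lower bounds apply under the polynomial mixing of Abdurahman (2026), but our upper bound assumes geometric mixing. Finally, (4) depends on $(r,B,s,k,R)$ and searches an exponentially large family. We do not know whether a Group Lasso KAN, or any polynomial-time method, reaches the threshold.

## A Appendix

### A.1 Proofs of the Lower Bounds

**The experiment.** The data are i.i.d. with $D,Y\in\{-1,1\}$. Let $h\in\mathcal F(s,k,R)$ satisfy $|h|\le1/2$, and let $0<\tau\le1/2$. Define two laws with the same distribution of $W$ by
$$P_h(D,Y\mid W)=\tfrac14(1+h(W)D)(1+h(W)Y),\qquad P_*(D,Y\mid W)=\tfrac14(1+\tau DY).$$
Under $P_h$, $\alpha_0=0$ and $g_0=m_0=h$. Under $P_*$, $\alpha_0=\tau$ and $g_0=m_0=0$. Both satisfy **P.1-P.3**.

The conditional probabilities differ by $\frac14\{h(D+Y)+(h^2-\tau)DY\}$. Summing over the four values of $(D,Y)$ gives $\int dP_h\,dP_{h'}/dP_*=1+\Lambda$, where
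$$\Lambda=\frac{2E[hh']}{1+\tau}+\frac{E[(h^2-\tau)(h'^2-\tau)]}{1-\tau^2}.\tag{6}$$
In this section a prime denotes an independent draw from a prior. The $\chi^2$ divergence of the mixture of the $P_h^n$ from $P_*^n$ is at most $Ee^{n\Lambda}-1$. The two error probabilities of any test sum to at least $1/\{2(1+\chi^2)\}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). Hence, if
$$Ee^{n\Lambda}\le C,\tag{7}$$
every estimator errs by at least $\tau/2$ with probability at least $c$ under one of these laws. Taking $h=0$ and $\tau=n^{-1/2}$ gives the term $n^{-1/2}$. It suffices to prove the other terms separately.

**Building blocks.** Fix a smooth $\psi$ supported in $(0,1)$, with $\psi(1-x)=-\psi(x)$ and $|\psi|\le1=\psi(1/4)$. For $\omega\in\{-1,1\}^G$ put
$$\varphi_\omega(x)=\sum_{l=1}^G\omega_l\psi(Gx-l+1).$$
Since $B$ is large, $\|a\varphi_\omega\|_r\le B$ whenever $0<aG^r\le2^r$.

A *basic variable* is $X=(\ell-1+\xi)/G$, where $\ell$ is uniform on $\{1,\dots,G\}$ and $\xi$ is independent of $\ell$. We take $\xi$ uniform either on $[0,1]$ or on $\{1/4,3/4\}$. In the first case $X$ is uniform. With $\mu=E\psi(\xi)^2$,
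$$E\varphi_\omega(X)=0,\qquad E\varphi_\omega(X)\varphi_{\omega'}(X)=\frac\mu G\sum_l\omega_l\omega_l',\qquad\varphi_\omega(X)^2=\psi(\xi)^2.$$
Put $\kappa=\mathrm{Var}(\psi(\xi)^2)/\mu^2$, which is zero in the second case.

If $(x_j,x_j')$ are independent pairs of bounded centered variables with sums $v,v'$, expansion gives
$$\mathrm{Cov}(v^2,v'^2)=\sum_j\mathrm{Cov}(x_j^2,x_j'^2)+2\sum_{i\ne j}E[x_ix_i']E[x_jx_j']\le\sum_j\mathrm{Cov}(x_j^2,x_j'^2)+2(Evv')^2.\tag{8}$$

Finally, fix two smooth, compactly supported outer functions. The first satisfies $\Phi_{\rm sq}(x)=x^2/4$ for $|x|\le1/2$ and $0\le\Phi_{\rm sq}\le1/4$. The second satisfies $\Phi_{\rm lin}(x)=x$ for $|x|\le1/4$ and $|\Phi_{\rm lin}|\le1/2$.

**Proof of Theorem 1(i):** If $k=1$ then $\epsilon_n^{\rm int}\le n^{-1/2}$, so let $k\ge2$. Put $\delta^2=\min\{\epsilon_n^{\rm int},(\log n)^{-2}\}$. For a small constant $c_0$, define
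$$p=\Big\lfloor\min\Big\{\frac k2,\frac{R^2}\delta\Big\}\Big\rfloor,\quad b=\Big\lfloor\frac k{2p}\Big\rfloor,\quad a=\frac{c_0\sqrt{p\delta}}k,\quad G=\Big\lceil\Big(\frac k{\sqrt{p\delta}}\Big)^{1/r}\Big\rceil.$$
Then $k/4\le pb\le k/2$, $ka\le R$ and $aG^r\le2^r$. Since $p\ge\frac14\min\{k,R^2/\delta\}$, (5) gives
$$pG\ge p^{1-1/(2r)}k^{1/r}\delta^{-1/(2r)}\ge N(\sqrt\delta)/4\ge n\delta^2/4.\tag{9}$$

Let the controls contain $b$ copies of each of $2p$ independent basic variables $X_{ij}$, where $i\in\{1,2\}$ and $j\le p$. Any remaining controls are independent uniforms. Draw all signs independently and uniformly, and set
$$v_i=ab\sum_{j\le p}\varphi_{\omega_{ij}}(X_{ij}),\qquad h=\Phi_{\rm sq}(v_1+v_2)-\Phi_{\rm sq}(v_1-v_2).$$
Placing the edge function $\pm a\varphi_{\omega_{ij}}$ on each copy shows that $v_1\pm v_2$ are indices. Thus $h\in\mathcal F(2,k,R)$ and $|h|\le1/4$.

Let $\sigma^2=Ev_i^2=\mu c_0^2(pb/k)^2\delta$ and $\tau=\sigma^4$. Then $c\delta^2\le\tau\le c_0^4\delta^2$.

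Because $pa^2b^2\le c_0^2/\log n$, Hoeffding's inequality gives $P(|v_i|>1/4)\le2n^{-4}$ and $Ev_i^{16}\le C$ for every choice of signs. So $h=v_1v_2$ outside an event of probability at most $4n^{-4}$. By the Cauchy-Schwarz inequality, substituting $v_1v_2$ and $v_1'v_2'$ in (6) changes $\Lambda$ by at most $Cn^{-2}$.

Write $Ev_iv_i'=\sigma^2\rho_i$. Under the prior, $\rho_1$ and $\rho_2$ are independent averages of $pG$ independent signs. By independence and (8),
$$E[v_1v_2v_1'v_2']=\tau\rho_1\rho_2,\qquad E[(v_1v_2)^2(v_1'v_2')^2]\le\tau^2\prod_{i=1}^2(1+2\rho_i^2+\kappa/p).$$
Together with (9), this gives
$$n\Lambda\le Cn\tau(\rho_1^2+\rho_2^2)+C\kappa n\tau^2/p+1\le Cc_0^4\,pG(\rho_1^2+\rho_2^2)+C\kappa\tau G+1,$$
where $C$ does not depend on $c_0$. We have $E\exp(x\,pG\rho_i^2)\le(1-2x)^{-1/2}$ for $0\le x<1/2$. Thus (7) holds for small $c_0$ when $\xi$ takes two values.

Now let $R=k\le\sqrt n$. Then $b=1$, $\delta^2\le n^{-1/3}$ and $G\le C(k/\delta)^{1/4}$. Hence $\tau G\le Cn^{1/8-7/24}\le C$, and (7) also holds for uniform controls. ∎

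**Proof of Theorem 1(ii):** It remains to obtain $\epsilon_n^{\rm add}$. Let $W$ be uniform and form $k$ disjoint blocks of $k$ coordinates. Draw one coordinate $j_i$ uniformly from each block, and draw independent signs. Set
$$v(x)=a\sum_{i\le k}\varphi_{\omega_i}(x_{j_i}),\qquad h=\Phi_{\rm lin}(v),\qquad\tau=Ev^2=\mu ka^2,$$
where $G=\lceil n^{2/(4r+1)}\rceil$ and $a=c_0\min\{n^{-2r/(4r+1)},(k\log n)^{-1/2}\}$. The hypothesis gives $ka\le R$, so $v$ is an index. Also $\tau=\mu c_0^2\min\{\epsilon_n^{\rm add},1/\log n\}$. As above, replacing $h$ by $v$ changes $\Lambda$ by at most $Cn^{-2}$.

Let $M\sim\mathrm{Binomial}(k,1/k)$ count the blocks with $j_i=j_i'$. Let $S$ be the sum of the $MG$ sign products in those blocks. Then $Evv'=\mu a^2S/G$, and (8) gives $\mathrm{Cov}(v^2,v'^2)\le a^4M+2(Evv')^2$. Since $|Evv'|\le1$, $na^2\le\sqrt G$ and $na^4\le1$,
$$n\Lambda\le C(|S|/\sqrt G+M+1).$$
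Using $E[e^{x|S|}\mid M]\le2e^{x^2MG/2}$, we get $Ee^{n\Lambda}\le CEe^{CM}\le C\exp(e^C)$, which is (7). ∎

**Proof of Proposition 1:** Let $W$ be uniform. Put $k_0=\lfloor\min\{k,n^{r/(2r+1)}\}\rfloor$, $G=\lceil n^{1/(2r+1)}\rceil$ and $a=n^{-r/(2r+1)}/4$. The functions $h=a\sum_{j\le k_0}\varphi_{\omega_j}(x_j)$ are bounded by $1/4$, so $h=\Phi_{\rm lin}(h)\in\mathcal F(1,k,1)$. Their squared distances equal $4\mu a^2/G\le C/n$ times the Hamming distances of their signs.

Changing one sign therefore leaves the $\chi^2$ divergence between the laws $P_h^n$ bounded. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of the signs makes at least $ck_0G$ errors in expectation under some $h$. It makes at most $k_0G$ errors, so it makes at least $ck_0G/2$ with probability at least $c/2$. Applying this to the sign vector nearest to $\hat g$ gives a squared error of at least $ck_0a^2$. The same holds for $m_0=h$. ∎

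### A.2 Auxiliary Lemmas

**Lemma 1 (Ellipsoids):** The indices can be divided into at most $(4d)^k$ *types*, each contained in a set
$$\mathcal E=\Big\{\sum_\nu z_\nu\lambda_\nu\chi_\nu:\ \sum_\nu z_\nu^2\le1\Big\}.$$
Here the functions $\chi_\nu$ are bounded by one, $\sum_\nu\lambda_\nu^2\le Ck^2$, and $\sum_\nu\min\{1,\lambda_\nu^2/\eta^2\}\le CN(\eta)$ for $0<\eta\le1$.

**Proof:** Pad $\mathcal J$ to size $k$. The oscillations of the $\phi_j$ add up to the oscillation of $u$, which is at most $2BR$. After replacing $\phi_j$ by $\phi_j-\phi_j(0)+u(0)/k$, we have $\sum_j\|\phi_j\|_\infty\le3BR$ and $\|\phi_j\|_r\le3B$.

Let $b_j$ be the least positive multiple of $R/k$ with $\|\phi_j\|_\infty\le3Bb_j$. Then $\sum_jb_j\le2R$. The type of $u$ is $(\mathcal J,(b_j))$, and there are at most $d^k\binom{2k}k$ types.

Extend each $\phi_j$ to a function of period 3 by an operator bounded in both $\|\cdot\|_\infty$ and $\|\cdot\|_r$. Stein's extension operator followed by a cutoff does this (Stein, 1970, Chapter VI, Theorem 5). Let $\hat\phi_{jl}$, $l\ge1$, be the coefficients in the real trigonometric system, ordered by frequency. By Parseval's identity,
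$$\sum_l\hat\phi_{jl}^2(b_j^{-2}+l^{2r})\le C_1.$$

Put $A=\sum_jb_j^{1-1/(2r)}$. Hölder's inequality gives $A\le k^{1/(2r)}(2R)^{1-1/(2r)}$. Define
$$p_j=\frac1{2k}+\frac{b_j^{1-1/(2r)}}{2A},\qquad\lambda_{jl}^2=\frac{C_1}{p_j(b_j^{-2}+l^{2r})},$$
and let $\chi_{jl}$ be the $l$th trigonometric function of $x_j$. Since $\sum_jp_j=1$, we have $u\in\mathcal E$.

The bound $\lambda_{jl}^2\le Ckl^{-2r}$ gives $\sum_{j,l}\min\{1,\lambda_{jl}^2/\eta^2\}\le Ck(\sqrt k/\eta)^{1/r}$. Comparison with an integral gives
$$\sum_{j,l}\lambda_{jl}^2\le C\sum_jb_j^{2-1/r}/p_j\le CA^2\le CR^{2-1/r}k^{1/r}\le Ck^2.$$
These two bounds yield the two branches of $N$. ∎

From now on, fix the controls in one residue class $T$ and identify functions with their vectors of values in $\mathbb R^T$. Products of vectors are taken coordinatewise.

**Lemma 2 (Nets and Subspaces):** Let $k\le n$ and $1/n\le\eta\le1$.

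(a) $\mathcal E$ has an $\eta$-net in $\|\cdot\|_\infty$ of log-cardinality at most $CN(\eta)\log n$.

(b) For each $w\in\mathbb R^T$ there is a subspace $E(w,\eta)$, of dimension at most $CN(\eta)$, whose Euclidean distance from $wv$ is at most $\sqrt n\,\eta\|w\|_\infty$ for all $v\in\mathcal E$.

**Proof:** Let $N_0=\sum_\nu\min\{1,\lambda_\nu^2/\eta^2\}$. Split each element of $\mathcal E$ into a head, where $\lambda_\nu>\eta$, and a tail. The head has at most $N_0$ terms, and the squared tail weights sum to at most $N_0\eta^2$. Let $\mathcal A$ be the linear map from $z$ to the tail.

(a) The heads lie in a ball of radius $Ck$ in a normed space of dimension at most $N_0$. They have an $\eta/2$-net of log-cardinality at most $N_0\log(1+Ck/\eta)$.

For the tails we use the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). It states that the image of the Euclidean unit ball under $\mathcal A$ has an $\eta/2$-net of log-cardinality at most $C(E\|\mathcal A\gamma\|_\infty/\eta)^2$, where $\gamma$ is standard Gaussian. Each coordinate of $\mathcal A\gamma$ has variance at most $N_0\eta^2$, so this is at most $CN_0\log n$.

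(b) The map $z\mapsto w\,\mathcal Az$ has squared Hilbert-Schmidt norm at most $nN_0\eta^2\|w\|_\infty^2$. At most $N_0$ of its singular values therefore exceed $\sqrt n\,\eta\|w\|_\infty$. Take the span of the corresponding left singular vectors and the head vectors $w\chi_\nu$. ∎

**Lemma 3 (Trees of Subspaces):** Suppose $P_\theta$ projects onto the last space in a chain $\{0\}=S_{-1}\subset S_0(\theta)\subset\dots\subset S_L(\theta)$. Suppose that $\dim S_l-\dim S_{l-1}\le K_l$, and that the pair $(S_{l-1},S_l)$ takes at most $e^{H_l}$ values, where $H_l\ge\log n$. Suppose there are at most $e^{H_L}$ labels.

Let $f$ be a fixed vector, and let $e$ have independent centered coordinates with sub-Gaussian norms at most $C$. Then, with probability at least $1-2(L+2)/n$,
$$\big|Q_T(f+e)-|e|^2\big|\le2Q_T(f)+C\sum_{l=0}^L\big(\sqrt{K_lH_l}+H_l\big).$$

**Proof:** Put $M_\theta=I-P_\theta+\mathrm{diag}(P_\theta)$ and $\Delta=f-c_\theta$. The criterion in (3) at $y=f+e$ is
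$$\Delta^\top M_\theta\Delta+2\Delta^\top M_\theta e+e^\top M_\theta e.$$
Let $\Pi_l$ project onto the orthogonal complement of $S_{l-1}$ in $S_l$, and put $A_l=\Pi_l-\mathrm{diag}(\Pi_l)$. Then $M_\theta=I-\sum_lA_l$. Moreover $Ee^\top A_le=0$, $\|A_l\|_{HS}^2\le K_l$ and $\|A_l\|_{op}\le1$.

The Hanson-Wright inequality (Rudelson and Vershynin, 2013) gives $|e^\top A_le|\le C(\sqrt{K_lx}+x)$ with probability at least $1-2e^{-x}$. Take $x=2H_l$ and a union bound at each level. Outside an event of probability at most $2(L+1)/n$, for all $\theta$,
$$\big|e^\top M_\theta e-|e|^2\big|\le C\sum_l\big(\sqrt{K_lH_l}+H_l\big).$$

Since $0\preceq M_\theta\preceq2I$, we have $|M_\theta\Delta|^2\le2\Delta^\top M_\theta\Delta$. A sub-Gaussian tail bound shows that, outside an event of probability at most $2/n$, for all $\theta$,
$$2|\Delta^\top M_\theta e|\le C\sqrt{H_L\,\Delta^\top M_\theta\Delta}\le\Delta^\top M_\theta\Delta+CH_L.$$
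Up to the stated error, the criterion thus lies between $|e|^2$ and $|e|^2+2\Delta^\top M_\theta\Delta$. Minimizing over $\theta$ proves the lemma. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 2:** If $k<n^{1/3}$, enlarge the class to $k=R=\lceil n^{1/3}\rceil$, appending constant controls if necessary. The enlarged class has $\epsilon_n\le Cn^{-(8r-2)/(12r+3)}\le Cn^{-14/27}$. We may therefore assume $k\ge n^{1/3}$.

Put $\delta^2=\epsilon_n$, so that $\delta\le1/4$ for large $n$. By (5) and the definition of $\epsilon_n^{\rm add}$,
$$\max\big\{N(\sqrt\delta),\ \sqrt{kN(\delta)},\ k\big\}\le n\delta^2.\tag{10}$$
In particular $k\le n$ and $(k\delta)^2\ge k^3/n\ge1$.

Let $\eta_l=2^{-l}$, and let $L$ be the first $l$ with $\eta_l\le\sqrt\delta$. Then $L\le C\log n$, and $\delta_l=\delta/\eta_l$ lies in $[\delta,1]$ for $l\le L$.

Each of the responses $D$ and $Y\pm D$ has a conditional mean $f$ that is a sum of $2s$ units with outer norms at most $B_1=B(B+1)$. We build the sieve for such sums.

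*Step 1: Nets.* Fix a type. All nets below are in $\|\cdot\|_\infty$ and are subsets of the sets they cover. Let $\mathcal U_l$ be a smallest $\eta_l$-net of the indices of this type. Let $\mathcal V_l$ be a smallest $\eta_l$-net of the vectors $\Psi(u)$, where $u$ has this type and $\|\Psi\|_{r-1}\le B_1$. This set contains both $\Phi(u)$ and $\Phi'(u)$.

On $[-BR,BR]$, the functions $\Psi$ have $\eta$-entropy at most $CR\eta^{-1/(r-1)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $\eta=\eta_l\ge(4k)^{-1/2}$, this is at most a constant times each branch of $N(\eta)$, because
$$R\eta^{-\frac1{r-1}}\le k\eta^{-\frac2r}\le Ck^{1+\frac1{2r}}\eta^{-\frac1r},\qquad R\eta^{-\frac1{r-1}}\le R^{2-\frac1r}k^{\frac1r}\eta^{-2}.$$
Each $\Psi$ is $B_1$-Lipschitz, so Lemma 2(a) gives
$$\log|\mathcal U_l|+\log|\mathcal V_l|\le CN(\eta_l)\log n.\tag{11}$$

*Step 2: Outer splines.* Put $h_l=\max\{\delta^{1/r},\delta_l^{1/(r-1)}\}$. Let $\mathbb S_l$ be the splines of order $r$ on $[-BR,BR]$ with $\lceil2BR/h_l\rceil$ equal cells. Each outer function $\Phi$ has an approximation $\tilde\Phi_l\in\mathbb S_l$ with
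$$\|\Phi-\tilde\Phi_l\|_\infty\le Ch_l^r,\qquad\|\Phi'-\tilde\Phi_l'\|_\infty\le Ch_l^{r-1}\tag{12}$$
on that interval (Schumaker, 2007, Section 6.4).

A maximum is at least a weighted geometric mean, so $h_l\ge\delta^{1/r^2}\delta_l^{1/r}\ge k^{-1/(2r)}\delta_l^{1/r}$. Also $h_l\ge\delta_l$. These two bounds give $\dim\mathbb S_l\le CR/h_l\le CN(\delta_l)$.

*Step 3: The tree.* A label for one unit consists of a type, vectors $u_l\in\mathcal U_l$ and $w_l\in\mathcal V_l$ for $0\le l\le L$, and a center in $\mathcal V_L$. Put $w_{-1}=0$ and read $\Psi(u_{-1})$ as zero for every $\Psi$. At level $l$, the unit contributes the linear space
$$\{\Psi(u_l)-\Psi(u_{l-1}):\Psi\in\mathbb S_l\}+E(w_l-w_{l-1},\delta_l).\tag{13}$$

A label $\theta$ consists of $2s$ unit labels, and $c_\theta$ is the sum of their centers. Let $S_l(\theta)$ be the sum of all contributions up to level $l$, with the span of $c_\theta$ added at level $L$. This defines the sieve in (3).[^1]

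For $l<L$, the pair $(S_{l-1},S_l)$ depends only on the types and the choices up to level $l$. Also $2^{1/r}N(2\eta)\le N(\eta)\le4N(2\eta)$, so sums of $N$ over levels are dominated by their largest term. By Lemma 1, Lemma 2(b) and (11), Lemma 3 applies with
$$K_l=CsN(\delta/\eta_l),\qquad H_l=Cs\{k+N(\eta_l)\}\log n,$$
and $\dim S_L\le CsN(\delta)$.

Since $N$ is a minimum of two power functions, $N(\eta_l)N(\delta/\eta_l)\le N(\sqrt\delta)^2$. Also $N(\eta_l)\le4N(\sqrt\delta)$ and $N(\delta/\eta_l)\le N(\delta)$. By (10),
$$\sum_l\big(\sqrt{K_lH_l}+H_l\big)\le Cs\,n\delta^2\log^2n.\tag{14}$$

*Step 4: Approximation.* Take a unit $\Phi(u)$ of $f$ and the type of $u$. Choose $u_l$ within $\eta_l$ of $u$, $w_l$ within $\eta_l$ of $\Phi'(u)$, and the center within $\eta_L$ of $\Phi(u)$. Since $\eta_L^2\le\delta$, Taylor's theorem gives, in every coordinate,
$$\Phi(u)=\Phi(u_L)+w_L(u-u_L)+O(\delta).$$
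Telescoping both terms,
$$\Phi(u)=\sum_{l=0}^L\big\{\Phi(u_l)-\Phi(u_{l-1})\big\}+\sum_{l=0}^L(w_l-w_{l-1})(u-u_L)+O(\delta).$$

In the $l$th term of the first sum, replace $\Phi$ by $\tilde\Phi_l$. By (12), the error in each coordinate is at most $Ch_0^r=C\delta$ for $l=0$. For $l\ge1$ it is at most $C\min\{h_l^r,\eta_lh_l^{r-1}\}\le C\delta$.

In the second sum, $u-u_L\in2\mathcal E$ and $\|w_l-w_{l-1}\|_\infty\le C\eta_l$. By Lemma 2(b), the $l$th term is within $C\sqrt n\,\delta_l\eta_l=C\sqrt n\,\delta$ of the second space in (13).

Summing over levels and units, we have found a label with
$$|(I-P_\theta)f|\le Cs\sqrt n\,\delta\log n,\qquad\|f-c_\theta\|_\infty\le2s\sqrt\delta.$$
The function $\eta^2N(\eta)$ is nondecreasing, so $\delta N(\delta)\le N(\sqrt\delta)\le n\delta^2$. Since $c_\theta\in S_L$ and $\mathrm{tr}P_\theta\le CsN(\delta)$,
$$Q_T(f)\le Cs^2n\delta^2\log^2n+Cs^3\delta N(\delta)\le Cs^3n\delta^2\log^2n.\tag{15}$$

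*Step 5: Combining the residue classes.* The joint law of $(Z_t)_{t\in T}$ is within total variation distance $|T|\beta(q)$ of the product of its marginals (Yu, 1994). These distances sum to at most $n\beta(q)\le B/n$.

Under the product law, condition on the controls and apply Lemma 3 with (14) and (15). Summing over the $q$ classes, with probability at least $1-C(\log n)^2/n$,
$$\Big|Q(y)-\sum_{t=1}^ne_t^2\Big|\le Cn\bar\epsilon_n$$
holds for $(y,e)=(D,V)$ and for $(y,e)=(Y\pm D,\ (\alpha_0\pm1)V+U)$. Substituting in (4) gives
$$\hat\alpha_n-\alpha_0=\frac{n^{-1}\sum_tV_tU_t+O(\bar\epsilon_n)}{n^{-1}\sum_tV_t^2+O(\bar\epsilon_n)}.$$
By **P.1**, **P.2** and Davydov's covariance inequality, the autocovariances of $V_tU_t$ and $V_t^2$ decay geometrically, uniformly over $\mathcal P$. The two sample means are therefore $O_P(n^{-1/2})$ and $EV_t^2+O_P(n^{-1/2})$, which proves the theorem. ∎

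[^1]: To ensure measurability, build the sieve from the controls rounded down to multiples of $1/(kn)$. There are then finitely many configurations. The vector $f$ moves by at most $Cs/n$ in each coordinate, which the bounds of Step 4 absorb.

**Proof of Corollary 1:** The three expressions in $\epsilon_n^{\rm add}$ and $\epsilon_n^{\rm int}$ are of order $n^{-1/2}$ when $\zeta_k$ equals $\frac{4r-1}{8r+2}$, $\frac{4r-1}{8r+4}$ and $\frac r4-(2r-1)\zeta_R$, respectively.

If $\zeta_k<\zeta^*$, then $\bar\epsilon_n=o(n^{-1/2})$, and it remains to prove a central limit theorem for $\sum_tV_tU_t$. Use blocks of length $\lfloor n^{1/5}\rfloor$ separated by gaps of length $q$. By geometric decay of the covariances, the omitted terms have variance $o(n)$ and the block variances sum to $n\Sigma_n+o(n)$. The blocks are within total variation distance $B/n$ of independent blocks. Their third absolute moments sum to $O(n^{7/5})=o(n^{3/2})$, so Lyapunov's theorem gives (i).

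For (ii), if $\zeta_k$ exceeds the inner maximum in $\zeta^*$, apply Theorem 1(i). This covers $\zeta_R\ge1/8$, where $\frac r4-(2r-1)\zeta_R\le1/8$. Otherwise $\zeta_k>\frac{4r-1}{8r+2}$. In that case apply Theorem 1(ii) to the subclass with $R=1$ and $\lfloor\min\{k,n^{2r/(4r+1)}\}\rfloor$ inputs per unit. ∎

### A.4 Additive Benchmark

This section verifies the last row of Table 1 by the series argument of Donald and Newey (1994). Let the data be i.i.d. and satisfy **P.2**. Let $g_0$ and $m_0$ be indices with $d=R=k=o(n^{(4r-1)/(4r+2)})$. Lemma 1 then produces a single type, and we can choose $\delta=o(n^{-1/4})$ with $\delta\ge1/n$ and $N(\delta)=o(n)$.

Let $P$ project onto $E(\mathbf 1,\delta)$, built from the whole sample, and put $M=I-P$. Conditional variance calculations give
$$D^\top MD=|V|^2+o_P(n),\qquad D^\top MU=V^\top U+o_P(\sqrt n),$$
$$D^\top Mg_0=O(n\delta^2)+O_P(\sqrt n\,\delta)=o_P(\sqrt n).$$
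Hence the least squares estimator $D^\top MY/D^\top MD$ is root-$n$ consistent.
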